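# A short proof of the error expansion for nonlinear wavelet regression with censored mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yahia and Benatia (2012) expanded the integrated squared error of the numerator and denominator of a thresholded wavelet regression estimator for right-censored α-mixing data. We give a short, elementary proof that treats smooth and piecewise smooth curves together. As in their work, lifetimes are bounded, censoring is independent and extends beyond the largest lifetime, the one- and two-point design densities are bounded, mixing is polynomially fast, the resolution levels obey growth conditions, and the threshold is at least a large multiple of $(n^{-1}\log n)^{1/2}$. Our mixing condition is weaker than theirs. Their rate for the regression estimator follows when the design density is smooth and bounded away from zero.

**Key words:** Censored data; Integrated squared error; Kaplan–Meier weights; Strong mixing; Wavelet thresholding.

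**AMS 2010 Mathematics Subject Classification:** 62G07; 62G20.

## 1. Introduction

With suitable tuning, finitely many jumps in a curve do not affect the first-order error of a thresholded wavelet estimator. Hall and Patil (1995) proved this for densities and independent observations. Related formulae were obtained by Truong and Patil (2001) for time series regression, by Li (2003) for censored density estimation, and by de Uña-Álvarez *et al.* (2010) for truncated dependent data. Gannaz and Wintenberger (2005) and Chesneau (2013) bound the risk of adaptive estimators for uncensored dependent data, without identifying leading constants.

The censored dependent regression problem was treated by Yahia and Benatia (2012), hereafter YB. They split the error into four sums, estimate each in expectation, and return to these estimates for discontinuous curves. Their argument uses two inequalities of Liebscher, Bradley's coupling, Rosenthal's inequality, a law of the iterated logarithm for the Kaplan–Meier estimator, and two calculations referred to de Uña-Álvarez *et al.* (2010).

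The present proof uses none of these results. We construct one event on which $O(n)$ sample means are close to their expectations. Its complement is so unlikely that a trivial bound suffices there. On the event, the threshold and the Kaplan–Meier weights are handled by deterministic inequalities. What remains is the error of a linear estimator.

The model is as follows. The pairs $(X_k,Y_k)$ have a common density $f$, the covariate $X$ lies in $[0,1]$, and the lifetime $Y\ge0$ has distribution function $F$. The regression function is $m=h/\ell$, where
$$\ell(x)=\int f(x,y)\,dy,\qquad h(x)=\int yf(x,y)\,dy .$$
The censoring times $C_k$ have a common distribution function $G$, and $\bar G=1-G$. One observes $O_k=(T_k,\Delta_k,X_k)$ for $k\le n$, with $T_k=\min(Y_k,C_k)$ and $\Delta_k=I(Y_k<C_k)$. The sequence $(O_k)$ is strictly stationary.

**Definition 1.** *The mixing coefficient $\alpha(d)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\sigma(O_i:i\le k)$ and $B\in\sigma(O_i:i\ge k+d)$.*

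Several ideas below are borrowed. The bias calculation and the separation of coefficients near jumps come from Hall and Patil (1995). Arguing deterministically on an event where the noise is below the threshold is familiar from Donoho (1995). Identity (11) is the conservation of mass in Efron's (1967) redistribution algorithm; see also Strawderman and Baer (2023). Splitting moments at the largest time gap is standard; see Doukhan and Louhichi (1999). Lemma 5 is a Bernstein inequality of the type in Liebscher (1996), proved by classical blocking and martingale arguments.

Section 2 defines the estimators, Section 3 states the results, and Section 4 proves them. The Appendix proves the mixing inequalities that we use.

## 2. Notations and definition of estimators

Let $\phi,\psi$ be bounded, compactly supported father and mother wavelets. Suppose $\int y^k\psi(y)\,dy=0$ for $0\le k<r$, where $r\ge1$, and put $\kappa=(r!)^{-1}\int y^r\psi(y)\,dy$. With $p_i=2^ip$, set
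$$\phi_j(x)=p^{1/2}\phi(px-j),\qquad \psi_{ij}(x)=p_i^{1/2}\psi(p_ix-j),\quad i\ge0 .$$
We use an orthonormal basis of $L^2(D)$ of either usual kind.

- For $D=\mathbb R$, it is the system above, and $\ell,h$ are extended by zero.
- For $D=[0,1]$, a bounded number of functions at each level may be replaced by rescaled edge functions, the edge wavelets also having $r$ vanishing moments (Cohen *et al.*, 1993). YB's convention that $\phi,\psi$ are supported in $[0,1]$ is the case without edge functions.

Smoothness and the $L^2$ norm $\|\cdot\|$ refer to $D$. Basis functions vanishing on $[0,1]$ are ignored.

A *level* is the family $\{\phi_j\}$, of scale $s=p$, or a family $\{\psi_{ij}\}_j$, of scale $s=p_i$. It has $O(s)$ members $\chi$. Each is bounded by $O(s^{1/2})$ and carried by an interval of length $O(1/s)$, which meets only $O(1)$ other intervals of that level. Given $q\ge1$, the *levels in use* are $\{\phi_j\}$ and those with $i<q$.

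Write $P_n$ for the average over the sample. Let $K(t)=P(C\ge t)$, and let
$$K_n(t)=\prod_{u<t}\Big(1-\frac{\#\{k:T_k=u,\ \Delta_k=0\}}{\#\{k:T_k\ge u\}}\Big)$$
be its Kaplan–Meier estimator, the product running over distinct observed times. Put $W=\Delta/K(T)$ and $\hat W=\Delta/K_n(T)$. For a basis function $\chi$, define
$$a_\chi=\int \ell\chi,\qquad b_\chi=\int h\chi,\qquad \hat a_\chi=P_n\chi(X),\qquad \hat b_\chi=P_n[T\hat W\chi(X)].$$
Subscripts $j$ and $ij$ stand for $\phi_j$ and $\psi_{ij}$. For a threshold $\delta>0$,
$$\hat h=\sum_j\hat b_j\phi_j+\sum_{i<q}\sum_j\hat b_{ij}I(|\hat b_{ij}|>\delta)\psi_{ij}. \tag{1}$$
The estimator $\hat\ell$ is (1) with $\hat a$ in place of $\hat b$. Finally $\hat m=\hat h/\hat\ell$, with $0/0=0$.

## 3. Assumptions and main results

We assume throughout that the sequences $(C_k)$ and $(X_k,Y_k)$ are independent, that $\tau=\sup\{y:F(y)<1\}$ is finite, and that $\bar G(\tau)>0$. The letter $c$ stands for varying positive constants.

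**A.1** The pairs $(X_1,X_{1+k})$, $k\ge1$, have densities $\ell_k$ with $|\ell_k(x,x')-\ell(x)\ell(x')|\le c$, uniformly in $k,x,x'$.

**A.2** The density $\ell$ is bounded.

**A.3** For some $0<\varepsilon<1$,
$$p\to\infty,\qquad p_q\delta^2=O(n^{-\varepsilon}),\qquad p^{2r+1}\delta^2\to\infty,\qquad \delta\ge c_0(n^{-1}\log n)^{1/2},$$
where $c_0$ is a sufficiently large constant depending on the model and the wavelets.

**A.4** $\alpha(k)=O(k^{-\lambda})$, with $\lambda>2r+1$ and $\lambda\ge 8/\varepsilon-3$.

Put $\rho_n=p/n+p^{-2r}$ and
$$M_\ell=\frac pn+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int(\ell^{(r)})^2,\qquad
M_h=\frac pn\iint\frac{y^2f(x,y)}{\bar G(y)}\,dx\,dy+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int(h^{(r)})^2 .$$

**Proposition 1.** *Assume (A.1)–(A.4). If $\ell$ and $h$ have bounded continuous $r$th derivatives, then*
$$E\big|\,\|\hat\ell-\ell\|^2-M_\ell\big|=o(\rho_n), \tag{2}$$
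$$E\big|\,\|\hat h-h\|^2-M_h\big|=o(\rho_n). \tag{3}$$

**Theorem 1.** *In the setting of Proposition 1, let $\ell$ be bounded away from zero on an interval $D_0\subseteq[0,1]$, possibly all of $[0,1]$. Then*
$$\int_{D_0}(\hat m-m)^2=O_p(\rho_n). \tag{4}$$
*For $p\asymp n^{1/(2r+1)}$, this is $O_p(n^{-2r/(2r+1)})$.*

Call a function *piecewise smooth* if it and its first $r$ derivatives are bounded and continuous off a finite set of break points, with one-sided limits at those points.

**Theorem 2.** *Assume (A.1)–(A.4) and $p_q^{2r+1}n^{-2r}\to\infty$. Then (2) and (3) hold for piecewise smooth $\ell$ and $h$. If moreover $\ell$ has a bounded continuous $r$th derivative and is bounded away from zero on $D_0$, then (4) holds.*

**Remark 1.** The results are numbered as in YB, whose mixing assumption includes
$$\lambda\ge4r+3,\qquad \lambda\ge\frac{(\nu-1)(2\nu+1)(2-\varepsilon)}{2\varepsilon(\nu-2)}\quad\text{for some }\nu>2 .$$
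Since $(\nu-1)(2\nu+1)-12(\nu-2)=2\nu^2-13\nu+23>0$, it gives $\lambda>12/\varepsilon-6>8/\varepsilon-3$. It therefore implies (A.4). We do not need their condition $q\to\infty$, or the further restrictions on $r,\varepsilon,p$ in their Theorem 1.

**Remark 2.** Three points implicit in YB have been made explicit.

(a) The threshold constant is large, as chosen in the proof of their Lemma 3.

(b) The Kaplan–Meier estimator is taken left-continuous, which avoids division by zero at the largest observation. Discarding that observation's term instead would not change the proof.

(c) The bound (4) needs $\ell$ to be bounded below, and their proof divides by $\inf\ell^2$. This cannot simply be omitted. Take i.i.d. data with $Y$ independent of $X$, $\ell(x)=(2r+2)x^{2r+1}$ on $D=[0,1]$, and $p\asymp n^{1/(2r+1)}$. With probability tending to $e^{-1}$, no covariate falls in $[0,n^{-1/(2r+2)}]$. Then $\hat m=0$ on the left half of that interval, so (4) fails on $[0,1]$.

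**Remark 3.** YB's Lemma 5 uses the uniform Kaplan–Meier rate $(n^{-1}\log\log n)^{1/2}$ on all of $[0,\tau]$. This rate can fail, because the risk set empties near $\tau$; compare Chen and Lo (1997). For i.i.d. data with $1-F(t)=(1-t)^4$ and $C$ uniform on $[0,2]$, the estimator is constant on $(\max T_k,1]$. This interval has length of order $n^{-1/4}$, and $\bar G$ has slope $-1/2$ on it. Lemma 2 below avoids any such uniform rate.

## 4. Proofs

We take $n$ large. Assumptions (A.3) and (A.4) and the definition of $\rho_n$ give
$$p_q\log n=O(n^{1-\varepsilon}),\qquad q=O(\log n),\qquad \lambda\varepsilon>5,\qquad \rho_n\ge n^{-2r/(2r+1)}. \tag{5}$$
By independence and the continuity of $F$, almost surely no lifetime equals a censoring time. The variables $W$ and $TW=YW$ are bounded, with $E(W\mid X,Y)=1$ and $E(W^2\mid X,Y)=1/\bar G(Y)$. Hence
$$\tilde b_\chi=P_n[TW\chi(X)]$$
has mean $b_\chi$. Put $S=1-F$ and $R_n(t)=P_nI(T\ge t)$. For $t\le\tau$, both
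$$A(t)=R_n(t)/K(t)\qquad\text{and}\qquad B(t)=P_n[WI(T\ge t)]$$
have mean $S(t)$.

Suppose that each of $g,g'$ is bounded by $cs^{1/2}$ and vanishes unless $X$ lies in some interval of length $c/s$. By (A.2), $E|g|\le cs^{-1/2}$ and $Eg^2\le c$. By (A.1) and (A.2), covariances at nonzero lags are $O(1/s)$. Lemma 4 therefore gives
$$\sum_{k\ge1}|\mathrm{Cov}(g(O_1),g'(O_{1+k}))|\le cs\sum_{k\ge1}\min(s^{-2},k^{-\lambda})\le cs^{2/\lambda-1}. \tag{6}$$

**Lemma 1.** *Assume (A.1)–(A.4). Put $\eta=c_1(n^{-1}\log n)^{1/2}$ and $\zeta=c_2n^{1/(2\lambda)}\eta$. For suitable $c_1,c_2$, independent of $p,q,\delta,c_0$, there is an event $\Omega_n$ with $P(\Omega_n^c)=O(n^{\varepsilon-2})$ on which*
$$|P_ng-Eg|\le\eta\quad\text{for } g=\chi(X),\ |\chi(X)|,\ TW\chi(X)\text{ and all }\chi\text{ in use}, \tag{7}$$
$$|A(t)-S(t)|+|B(t)-S(t)|\le\zeta\,(S(t)+1/p_q)^{1/2}\quad\text{for all }t\le\tau . \tag{8}$$

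*Proof.* By (6), Lemma 5 applies to the functions in (7).

Let $J$ range over $\emptyset$, $\mathbb R$, and the open and closed upper half-lines starting at the $k/n$-quantiles of $T$, $1\le k<n$. Let $w\in\{1,W\}$ and $u_J=P(T\in J)+1/p_q\ge1/n$. By Lemma 4, the absolute autocovariances of $wI(T\in J)$ sum to at most $cu_J^{1-1/\lambda}\le cu_Jn^{1/\lambda}$. So Lemma 5 also applies to
$$g=(u_Jn^{1/\lambda})^{-1/2}\,wI(T\in J).$$
We have listed $O(n)$ functions, and a single constant $M$ in Lemma 5 serves for all of them. Let $c_1=(48M)^{1/2}$, and let $\Omega_n$ be the event that $|P_ng-Eg|\le\eta$ for each. A union bound gives its probability.

Every $[t,\infty)$ lies between two of the sets $J$ whose probabilities differ by at most $1/n$. Both have $u_J\le S(t)+2/p_q$. By monotonicity, on $\Omega_n$,
$$|(P_n-E)[wI(T\ge t)]|\le\eta\, n^{1/(2\lambda)}(S(t)+2/p_q)^{1/2}+c/n .$$
This proves (8), because $K(t)\ge\bar G(\tau)$ and $1/n=o(\eta p_q^{-1/2})$. □

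We take $c_0\ge4c_1$, so that $\eta\le\delta/4$.

Let $e$ be any real weights on the sample, possibly depending on all the data. Fix a level in use, of scale $s$. Bounded overlap gives
$$\sum_\chi|P_n[e\chi(X)]|\le cs^{1/2}P_n|e|. \tag{9}$$
On $\Omega_n$ we also have $P_n|\chi(X)|\le cs^{-1/2}+\eta\le cs^{-1/2}$, so each term in (9) is at most $cs^{-1/2}\max|e|$. Consequently
$$\sum_\chi\big(P_n[e\chi(X)]\big)^2\le
\begin{cases}cs\,(P_n|e|)^2&\text{always},\\ c\max|e|\;P_n|e|&\text{on }\Omega_n.\end{cases} \tag{10}$$

**Lemma 2.** *Almost surely $P_n\hat W\le1$. Under (A.1)–(A.4), on $\Omega_n$,*
$$\sum_{\chi\text{ in use}}(\hat b_\chi-\tilde b_\chi)^2\le c\,\zeta^2\log^3n=o(\rho_n).$$

*Proof.* On passing a censored time, $R_n$ and $K_n$ are multiplied by the same factor. On passing an uncensored time, only $R_n$ changes. Thus, for $t'\le t\le\max T_k$,
$$\frac{R_n(t')}{K_n(t')}=\frac{R_n(t)}{K_n(t)}+P_n[\hat WI(t'\le T<t)]. \tag{11}$$
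Taking $t=\max T_k$ gives
$$P_n[\hat WI(T\ge t')]\le R_n(t')/K_n(t'), \tag{12}$$
and in particular $P_n\hat W\le1$.

Now work on $\Omega_n$. Let $u_l=(3/4)^l$, choose $t_l$ with $S(t_l)=u_l$ and $t_0=-\infty$, and put
$$\beta_l=\zeta(u_l+1/p_q)^{1/2}/u_l .$$
Let $L$ be the first index with $\beta_L>1/12$. Since $\beta_{l+1}\ge(4/3)^{1/2}\beta_l$, we have $L=O(\log n)$. Since $\zeta^2p_q\to0$ by (5), we have $u_L<1/p_q$.

Set $v=K/K_n$, so that $\hat W=Wv(T)$. For $l<L$ and $t\in[t_l,t_{l+1}]$, (8) gives
$$A(t)\ge\tfrac23u_l,\qquad B(t_l)-B(t)\le\tfrac5{12}u_l,\qquad |A(t)-B(t)|\le\beta_lu_l .$$
In particular $t\le\max T_k$. Identity (11), with $t'=t_l$, rearranges to
$$A(t)\{v(t)-v(t_l)\}=v(t_l)\{(A-B)(t_l)-(A-B)(t)\}-P_n\big[W\{v(T)-v(t_l)\}I(t_l\le T<t)\big].$$
The finite number $\omega_l=\sup_{[t_l,t_{l+1}]}|v-v(t_l)|$ therefore satisfies
$$\tfrac23\omega_l\le2\beta_lv(t_l)+\tfrac5{12}\omega_l,\qquad\text{that is,}\qquad \omega_l\le8\beta_lv(t_l).$$
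Now $v(t_0)=1$ and $\sum_{k\le l}\beta_k\le c\beta_l$. Hence $v(t_l)\le\prod_{k<l}(1+8\beta_k)\le c$ for $l\le L$, and $|v-1|\le\sum_{k\le l}\omega_k\le c\beta_l$ on $[t_l,t_{l+1}]$ for $l<L$.

Split $T(\hat W-W)=e_0+\dots+e_L$, where $e_l$ is the part on $\{t_l\le T<t_{l+1}\}$ for $l<L$, and $e_L$ is the part on $\{T\ge t_L\}$. For $l<L$,
$$\max|e_l|\le c\beta_l,\qquad P_n|e_l|\le c\beta_lB(t_l)\le c\beta_lu_l .$$
For the last part, (12) gives
$$P_n|e_L|\le\tau\{v(t_L)A(t_L)+B(t_L)\}\le cu_L\le c\beta_Lu_L .$$
Apply (10) to $e_l$. If $u_l<1/p_q$, which includes $l=L$, the first bound gives $cp_q\beta_l^2u_l^2\le c\zeta^2$. Otherwise the second gives $c\beta_l^2u_l\le c\zeta^2$. By the triangle inequality, each of the $q+1$ levels contributes at most $c(L+1)^2\zeta^2$.

Finally, $\zeta^2\log^3n=O(n^{1/\lambda-1}\log^4n)=o(\rho_n)$, since $\lambda>2r+1$. □

Call $\psi_{ij}$ *singular* if its interval contains a break point, and *regular* otherwise. Each level has $O(1)$ singular members, and none in the smooth case. We shall compare $\hat h-h$ with
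$$H=\sum_j(\tilde b_j-b_j)\phi_j-\sum_{i\ge0}\ \sum_{j:\,\psi_{ij}\text{ regular}}b_{ij}\psi_{ij}.$$

**Lemma 3.** *If (A.1)–(A.4) hold and $h$ is piecewise smooth, then $E\big|\,\|H\|^2-M_h\big|=o(\rho_n)$.*

*Proof.* The two sums in $H$ are orthogonal, so we treat them separately. For regular wavelets, Taylor's formula and the vanishing moments give
$$|b_{ij}|\le cp_i^{-r-1/2}. \tag{13}$$
For those that are not edge functions, uniform continuity on each piece gives, uniformly,
$$b_{ij}=p_i^{-r-1/2}\{\kappa h^{(r)}(x_{ij})+o(1)\},$$
where $x_{ij}$ is the midpoint of the interval of $\psi_{ij}$. By Riemann summation, the regular $b_{ij}^2$ of level $i$ add up to $p_i^{-2r}\{\kappa^2\int(h^{(r)})^2+o(1)\}$, uniformly in $i$. Summing over $i$ gives the second term of $M_h$, up to $o(p^{-2r})$.

The first sum in $H$ has squared norm $n^{-1}\sum_j\xi_j^2$, where $\xi_j=n^{1/2}(\tilde b_j-b_j)$. Put $U_j=TW\phi_j(X)$. By (6), uniformly in $j,j'$,
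$$E\xi_j\xi_{j'}=EU_jU_{j'}+o(1). \tag{14}$$
Let $\sigma(x)=\int y^2f(x,y)/\bar G(y)\,dy$ and $\Phi(x)=\sum_{j\in\mathbb Z}\phi^2(x-j)$. The function $\Phi$ is bounded and $1$-periodic, with mean $1$. Edge functions affect only $O(1)$ bounded terms, so
$$\frac1p\sum_jE\xi_j^2=\int\sigma(x)\Phi(px)\,dx+o(1)\longrightarrow\int\sigma .$$
The limit is Fejér's lemma: it is clear for step functions $\sigma$, and these are dense in $L^1$.

It remains to prove $\mathrm{Var}\sum_j\xi_j^2=o(p^2)$. For centred variables, consider the multilinear form
$$\mathrm{cum}(Z_1,\dots,Z_4)=EZ_1Z_2Z_3Z_4-EZ_1Z_2\,EZ_3Z_4-EZ_1Z_3\,EZ_2Z_4-EZ_1Z_4\,EZ_2Z_3 .$$
Then
$$\mathrm{Cov}(\xi_j^2,\xi_{j'}^2)=2(E\xi_j\xi_{j'})^2+\mathrm{cum}(\xi_j,\xi_j,\xi_{j'},\xi_{j'}).$$
The numbers $EU_jU_{j'}$ are bounded, and only $O(p)$ are nonzero. By (14), the squared terms sum to $o(p^2)$.

Take $Z_a=U_{j_a}(O_{k_a})-b_{j_a}$ for $a=1,\dots,4$. Since $EZ_a^4\le cp$, Hölder's inequality gives $|\mathrm{cum}(Z_1,\dots,Z_4)|\le cp$. Suppose the largest gap between the ordered times $k_a$ is $d\ge1$. Replace the group of variables after that gap by an independent copy. The cumulant becomes zero, while by Lemma 4 each of its four terms changes by at most $cp^2\alpha(d)$.

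There are at most $cnd^2$ quadruples with largest gap $d$, and $n$ with all times equal. Hence
$$|\mathrm{cum}(\xi_j,\xi_j,\xi_{j'},\xi_{j'})|\le\frac cn\Big\{p+p^2\sum_{d\ge1}d^2\min(p^{-1},d^{-\lambda})\Big\}\le\frac{cp^{1+3/\lambda}}n .$$
This tends to zero, because $p\le n^{1-\varepsilon}$ and $3/\lambda<\varepsilon$. So the cumulants also sum to $o(p^2)$. □

**Proof of (2) and (3) in Proposition 1 and Theorem 2.** Let $Q=\hat h-h-H$. Since
$$\big|\,\|\hat h-h\|^2-\|H\|^2\big|\le\|Q\|^2+2\|Q\|\,\|H\|,$$
Lemma 3 and the Cauchy–Schwarz inequality reduce (3) to $E\|Q\|^2=o(\rho_n)$.

The first bound in (10), summed over the geometrically increasing scales, and $P_n\hat W\le1$ give $\|Q\|^2\le cp_q$ almost surely. Thus $\Omega_n^c$ contributes $O(p_qn^{\varepsilon-2})=O(1/n)=o(\rho_n)$.

On $\Omega_n$, put $\gamma_\chi=|\hat b_\chi-\tilde b_\chi|$ and read off the coefficients of $Q$.

- At $\phi_j$, the coefficient has modulus $\gamma_j$.
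- At a regular $\psi_{ij}$ with $i<q$, it is $\hat b_{ij}I(|\hat b_{ij}|>\delta)$. By (7), (13) and $p^{2r+1}\delta^2\to\infty$, we have $|\tilde b_{ij}|\le\delta/2$. So its modulus is at most $2\gamma_{ij}$. For $i\ge q$ it is zero.
- At a singular $\psi_{ij}$ with $i<q$, its modulus is at most $\delta+|\hat b_{ij}-b_{ij}|\le2\delta+\gamma_{ij}$. For $i\ge q$ its modulus is $|b_{ij}|\le cp_i^{-1/2}$.

Therefore, on $\Omega_n$,
$$\|Q\|^2\le4\sum_{\chi\text{ in use}}\gamma_\chi^2+c\,(q\delta^2+p_q^{-1}),$$
where the last term is absent in the smooth case. The sum is $o(\rho_n)$ by Lemma 2. In the setting of Theorem 2, $q\delta^2=O(n^{-\varepsilon}p_q^{-1}\log n)$ and $p_q^{-1}=o(n^{-2r/(2r+1)})$, so the last term is $o(\rho_n)$ as well. This proves (3).

For (2), replace both $TW$ and $T\hat W$ by $1$, here and in Lemma 3. Then $\sigma=\ell$ and all the $\gamma_\chi$ vanish. □

**Proof of (4) in Theorems 1 and 2.** In both cases $\ell$ is smooth, so (13) holds for every $a_{ij}$. On $\Omega_n$, all $\hat a_{ij}$ with $i<q$ are then below the threshold. By (7) and bounded overlap, almost everywhere,
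$$|\hat\ell-\ell|\le c\eta p^{1/2}+c\sum_{i\ge0}p_i^{-r}\longrightarrow0 .$$
Thus $\hat\ell\ge\frac12\inf_{D_0}\ell$ almost everywhere on $D_0$. Since $0\le m\le\tau$ and
$$\hat m-m=\frac{(\hat h-h)-m(\hat\ell-\ell)}{\hat\ell},$$
we obtain $\int_{D_0}(\hat m-m)^2\le c(\|\hat h-h\|^2+\|\hat\ell-\ell\|^2)$ on $\Omega_n$. Now use $P(\Omega_n)\to1$, (2), (3) and Markov's inequality. □

## Appendix A

The first assertion below is the covariance inequality of Ibragimov (1962).

**Lemma 4.** *If $U$ and $V$ are bounded functions of $(O_i)_{i\le k}$ and $(O_i)_{i\ge k+d}$ respectively, then $|\mathrm{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\alpha(d)$. Also, for $u>0$ and $1\le a<\lambda$,*
$$\sum_{k\ge1}k^{a-1}\min(u,k^{-\lambda})\le c\,u^{1-a/\lambda}.$$

*Proof.* We have $\mathrm{Cov}(U,V)=\iint\mathrm{Cov}(I(U>x),I(V>y))\,dx\,dy$, integrated over $|x|\le\|U\|_\infty$ and $|y|\le\|V\|_\infty$. The integrand is at most $\alpha(d)$ in modulus. For the second assertion, split the sum at $k=u^{-1/\lambda}$. □

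**Lemma 5.** *Assume (A.4) and $p_q\log n=O(n^{1-\varepsilon})$, and fix $M>0$. Uniformly over functions $g$ with*
$$|g|\le Mp_q^{1/2},\qquad 2\sum_{k\ge0}|\mathrm{Cov}(g(O_1),g(O_{1+k}))|\le M,$$
*we have*
$$P\big\{|P_ng-Eg|>(48Mn^{-1}\log n)^{1/2}\big\}=O(n^{\varepsilon-3}).$$

*Proof.* Put $\theta=(3\log n/(Mn))^{1/2}$, so that the stated deviation is $4M\theta$. Since $\theta p_q^{1/2}=O(n^{-\varepsilon/2})$, we can choose an integer $N\asymp n^{\varepsilon/2}$ with $2MN\theta p_q^{1/2}\le1$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $N$, the last possibly shorter. Let $V_1,V_2,\dots$ be the sums of $g(O_k)-Eg$ over the odd blocks. Then $|\theta V_l|\le1$ and $\sum_lEV_l^2\le Mn$.

Set $\Lambda_l=E(e^{\theta V_l}\mid V_1,\dots,V_{l-1})$ and $\Gamma_l=|\Lambda_l-E\Lambda_l|$. By Lemma 4,
$$E\Gamma_l=\mathrm{Cov}\big(\mathrm{sign}(\Lambda_l-E\Lambda_l),\,e^{\theta V_l}\big)\le4e\,\alpha(N).$$
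Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\Lambda_l\le\Lambda_l-1\le\theta^2EV_l^2+\Gamma_l .$$
By successive conditioning, $\prod_l(e^{\theta V_l}/\Lambda_l)$ has mean $1$. If $\sum V_l>2Mn\theta$ and $\sum\Gamma_l\le1$, this product is at least $\exp(Mn\theta^2-1)=n^3/e$. Two applications of Markov's inequality give
$$P\Big(\sum_lV_l>2Mn\theta\Big)\le e\,n^{-3}+c\,\frac nN\,\alpha(N)=O\big(n^{-3}+n^{1-\varepsilon(\lambda+1)/2}\big).$$
This is $O(n^{\varepsilon-3})$, because $\lambda\ge8/\varepsilon-3$. The same bound holds for the even blocks and for $-g$. □
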